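# Gradient Methods and Optimization over Correlation Matrices: the Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a randomized gradient method for least squares problems, with an optional linear term, over the $n\times n$ correlation matrices. For data with at most $N\ge n$ nonzero entries, it uses $\tilde O(N\varepsilon^{-3/2})$ real arithmetic operations. It returns an exactly feasible matrix whose objective error is at most $\varepsilon$ times an explicit entrywise size of the data. No rank, range-space or nondegeneracy condition is needed. In particular, the Max-Cut semidefinite relaxation of a graph with $m$ edges is solved to relative accuracy $\varepsilon$ in time $\tilde O(m\varepsilon^{-3/2})$, improving the bound $\tilde O(m\varepsilon^{-7/2})$ of Lee and Padmanabhan.

For a linear objective $C$ with $\|C\|_2\le1$, the method reaches error $\varepsilon n$ with $\tilde O(\varepsilon^{-3/2})$ matrix-vector products. This is optimal up to logarithms. For small $\varepsilon$ and $n$ at least a constant times $\varepsilon^{-5}$, every randomized algorithm that sees $C$ only through such products and outputs a feasible matrix of this accuracy needs $\Omega(\varepsilon^{-3/2})$ of them.

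**Keywords:** Semidefinite least squares problem, Nearest correlation matrix, Max-Cut relaxation, Fast gradient methods, Matrix-vector complexity.

**Mathematics Subject Classification:** 90C22, 90C25, 90C06, 90C60, 68Q25.

## 1 Introduction

Nesterov's smoothing and excessive gap techniques [21, 22] use the structure of a convex problem to improve on the efficiency of subgradient methods. Xia [30] applied them to least squares problems over convex cones. The resulting schemes take $O(1/\sqrt\varepsilon)$ iterations under a Primal Range-Space Condition, and $O(1/\varepsilon)$ iterations without it. Over the positive semidefinite cone, each iteration requires an eigenvalue decomposition, and the constants involve diameters that grow with the dimension. Sparse data are left aside in [30].

This paper asks how much work is really needed for a principal application of that model, in which the equality constraints fix the diagonal. Let
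$$\mathcal E=\{X\in\mathbb S^n: X\succeq0,\ X_{ii}=1,\ i=1,\dots,n\}$$
be the set of correlation matrices. The problem is

$$f^*=\min_{X\in\mathcal E}f(X),\qquad f(X)=\sum_l\big(\langle A_l,X\rangle-b_l\big)^2+\langle C,X\rangle, \tag{1.1}$$

where $C$ and the nonzero matrices $A_l$ are symmetric. Let $N$ be $n$ plus the total number of nonzero entries in these matrices. With $|M|_1=\sum_{i,j}|M_{ij}|$, errors are measured against

$$\Delta=|C|_1+2\sum_l|A_l|_1\big(|A_l|_1+|b_l|\big). \tag{1.2}$$

Two special cases are widely used. The first is the nearest correlation matrix problem in the H-norm [12], with objective $\|H\circ(X-\bar X)\|_F^2$. A zero weight in $H$ marks a missing entry and violates the Primal Range-Space Condition. The second has no quadratic part. It includes the Max-Cut relaxation of Goemans and Williamson [10].

Interior-point methods solve (1.1) to high accuracy; see [28] for recent complexity bounds in semidefinite programming. Dual and Newton-type methods [18, 24] are effective for the unweighted nearest correlation matrix problem. All of these work with dense matrices, so their cost is far from linear in $N$ on sparse data.

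First-order methods have been studied mainly for linear objectives. The bound of Klein and Lu [15] has a factor $n$ in addition to the input size. Arora and Kale [3] introduced the matrix multiplicative weights approach to nearly linear time. Lee and Padmanabhan [17] obtained error $\varepsilon|C|_1$ in time $\tilde O(N\varepsilon^{-7/2})$, which appears to be the best earlier bound that is nearly linear in $N$. Low-rank factorization [6, 14, 19], Frank–Wolfe methods [11, 23] and rank-one sketches [7] have cheap iterations, but their guarantees for this problem carry further powers of $n$. Matrix-vector lower bounds are known for eigenvector computation, linear regression and low-rank approximation [5, 27, 31].

This paper lowers the exponent from $7/2$ to $3/2$, and shows that $3/2$ cannot be lowered by methods based on matrix-vector products.

1. Problem (1.1) can be solved to error $\varepsilon\Delta$, with high probability, in $\tilde O(N\varepsilon^{-3/2})$ operations (Theorem 4.1). The solution is exactly feasible and has rank $\tilde O(1/\varepsilon)$.
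2. For a linear objective with $\|C\|_2\le1$, error $\varepsilon n$ is reached with $\tilde O(\varepsilon^{-3/2})$ products of $C$ with vectors (Theorem 4.2).
3. For the task in item 2, $\Omega(\varepsilon^{-3/2})$ products are necessary when $\varepsilon$ is small and $n$ is at least a constant times $\varepsilon^{-5}$ (Theorem 5.1). The algorithm may be randomized and adaptive, and may perform arbitrary computations between products.

The lower bound concerns algorithms that output a feasible matrix. It does not cover estimating only the optimal value, or algorithms that read the entries of $C$. The upper bounds have large logarithmic factors, and no claim about practical speed is made.

The method repeatedly adds a few columns to a factor of $X$, along directions of negative curvature of a dual slack matrix. This step goes back to Journée, Bach, Absil and Sepulchre [14], and the count of $1/\varepsilon$ steps resembles that of Hazan [11]. The difficulty is that an eigenvector can be concentrated on a few coordinates, which forces a tiny step. A useful direction must have bounded entries. Such directions can be obtained by rounding a semidefinite program [8], but that program is of the very type being solved.

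The main new ingredient is a method that finds a bounded direction at the cost of polylogarithmically many approximate eigenvector computations. It learns a diagonal correction from Gaussian samples, and removes the sampling error by repeating at geometrically decreasing scales. Its progress is measured by the trace of a power of a resolvent, a potential used in [1].

The sections are arranged as follows. In §2, a step for (1.1) is reformulated as a problem without equality constraints. In §3, the direction finding method is developed. In §4, it is used to solve (1.1). In §5, the lower bound is proved. Standard inequalities are collected in Appendix A.

## 2 The Reformulation

This section introduces a slack matrix that bounds the optimality gap, and an update that preserves feasibility.

**Some notations.** The vector of ones is $\mathbf 1$, and $V_i$ is row $i$ of a matrix $V$. The Euclidean norm of a vector is $|\cdot|$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The operator $\operatorname{diag}$ extracts a diagonal, and $\operatorname{Diag}$ forms a diagonal matrix. Inequalities between vectors are entrywise.

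Real arithmetic operations, square roots and standard Gaussian samples have unit cost. The symbol $\tilde O$ hides a fixed power of $\log(2n/(\varepsilon\beta))$, where $\varepsilon$ is the accuracy and $\beta$ is the failure probability.

### 2.1 The Slack Matrix

Suppose that a diagonal matrix $D=\operatorname{Diag}(d)$ satisfies

$$-D\preceq\nabla f(X)\preceq D\qquad\text{for all }X\in\mathcal E. \tag{2.1}$$

Entries of correlation matrices lie in $[-1,1]$. By diagonal dominance, one can therefore always take

$$d_i=\sum_j|C_{ij}|+2\sum_l\big(|A_l|_1+|b_l|\big)\sum_j|(A_l)_{ij}|,\qquad \operatorname{tr}D=\Delta. \tag{2.2}$$

The case $D=0$ is trivial. Otherwise, scale $f$ so that $\operatorname{tr}D=1/3$. For $X\in\mathcal E$, define
$$\Gamma=\nabla f(X),\qquad \Lambda=\operatorname{Diag}(\operatorname{diag}(\Gamma X)),\qquad S=\Gamma-\Lambda .$$
Put $\pi_i=d_i+|\Lambda_{ii}|+c$, with the scalar $c$ chosen so that $\sum_i\pi_i=1$. Let $\Pi=\operatorname{Diag}(\pi)$.

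**Lemma 2.1.** *We have $\pi_i\ge1/(3n)$, $-\Pi\preceq S\preceq\Pi$, $\operatorname{diag}(SX)=0$, and*

$$\langle\Gamma,X'-X\rangle=\langle S,X'\rangle\qquad\text{for all }X'\in\mathcal E. \tag{2.3}$$

**Proof.** Let $\sigma$ be a diagonal matrix of signs. By (2.1),
$$4\operatorname{tr}(\sigma\Gamma X)=\langle\Gamma,(I+\sigma)X(I+\sigma)\rangle-\langle\Gamma,(I-\sigma)X(I-\sigma)\rangle\le4\operatorname{tr}D.$$
Hence $\sum_i|\Lambda_{ii}|\le1/3$ and $c\ge1/(3n)$. This and (2.1) give the first two statements. The last two follow from $\operatorname{diag}X=\operatorname{diag}X'=\mathbf 1$ and $\operatorname{tr}\Lambda=\langle\Gamma,X\rangle$. ∎

### 2.2 The Feasible Update

Let $Z\succeq0$ have diagonal $z\le\frac12\mathbf 1$. Define
$$X\oplus Z=\Omega X\Omega+Z,\qquad \Omega=\operatorname{Diag}\big(\sqrt{1-z_i}\big).$$
Then $X\oplus Z\in\mathcal E$. With $\bar z=\sum_i\pi_iz_i$, set
$$\Psi(Z)=\langle S,Z\rangle+\frac12\sum_i\pi_i(z_i-\bar z)^2,\qquad S_Z=\nabla\Psi(Z)=S+\operatorname{Diag}\big(\pi_i(z_i-\bar z)\big).$$
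Note that $-2\Pi\preceq S_Z\preceq2\Pi$.

**Lemma 2.2.** *(a) $\langle\Gamma,X\oplus Z-X\rangle\le\Psi(Z)$.*

*(b) If $S_Z+\operatorname{Diag}(u)\succeq0$, then $f(X)-f^*\le\sum_iu_i$.*

**Proof.** (a) Write $\Omega=\sqrt{1-\bar z}\,I+E$. Then $|E_{ii}|\le|z_i-\bar z|/\sqrt2$. Because $\operatorname{diag}(SX)=0$, the terms of order zero and one in $E$ vanish from $\langle S,\Omega X\Omega\rangle$. Thus
$$\langle S,\Omega X\Omega\rangle=\langle S,EXE\rangle\le\langle\Pi,EXE\rangle\le\frac12\sum_i\pi_i(z_i-\bar z)^2 .$$
Now apply (2.3).

(b) Let $X^*$ be optimal. The matrix $S_Z-S$ is diagonal with trace zero. By convexity and (2.3),
$$f(X)-f^*\le-\langle S,X^*\rangle=-\langle S_Z,X^*\rangle\le\sum_iu_i.\qquad∎$$

## 3 The Direction Finding Method

Throughout this section, $\pi$ is a probability vector with $\pi_i\ge1/(3n)$, the symmetric matrix $S$ satisfies $-2\Pi\preceq S\preceq2\Pi$, and $\delta\in(0,1]$ is the accuracy. The aim is to find either a direction of negative curvature with bounded rows, or a certificate for Lemma 2.2(b).

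Let $B=\Pi^{-1/2}S\Pi^{-1/2}$, so that $\|B\|_2\le2$. Let $p$ be the least odd integer with $2^p\ge6n$. Denote
$$a=\frac p{p-1}\le\frac32,\qquad \eta=\frac1{4p}\le\frac1{12},\qquad \|y\|=\Big(\sum_i\pi_i|y_i|^a\Big)^{1/a}.$$
For this norm, $\sum_i\pi_i|y_i|\le\|y\|$ and $\max_i|y_i|\le3n\|y\|$.

### 3.1 A Regularized Problem and Its Sampled Form

Given $K\succ0$, $\Sigma\succeq0$ and $\theta>0$, consider

$$v=\min_{y\ge0}\ F(y)+\|y/\theta\|^a,\qquad F(y)=\langle\Sigma,R(y)\rangle,\qquad R(y)=(K+\operatorname{Diag}y)^{-1}. \tag{3.1}$$

The function $F$ is convex and nonincreasing in each variable. Write
$$q_i(y)=-\frac{\partial_iF(y)}{\pi_i}=\frac{(R(y)\Sigma R(y))_{ii}}{\pi_i}\ge0.$$
The minimizer $y^*$ is unique and satisfies

$$q_i(y^*)=\frac a\theta\Big(\frac{y_i^*}\theta\Big)^{a-1},\qquad i=1,\dots,n. \tag{3.2}$$

This also holds where $y_i^*=0$, since optimality then forces $q_i(y^*)=0$.

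A *sample* is a matrix $G\in\mathbb R^{n\times k}$ with independent $\mathcal N(0,\Sigma/k)$ columns. The *sampled problem* is (3.1) with $GG^T$ in place of $\Sigma$. Its functions, minimizer and value are denoted by $\hat F,\hat q,\hat y,\hat v$.

Call the sample *regular* if $|\langle GG^T-\Sigma,M\rangle|\le\eta\langle\Sigma,M\rangle$ for each of the $n+3$ matrices
$$M=I,\qquad K^{-1},\qquad R(y^*),\qquad R(y^*)e_ie_i^TR(y^*)\quad(i=1,\dots,n).$$
These matrices do not depend on $G$. By (A.1), a sample fails to be regular with probability at most $2(n+3)e^{-k\eta^2/8}$.

**Lemma 3.1.** *For a regular sample, $\|\hat y-y^*\|\le\|y^*\|/3$ and $\hat v\ge(1-\eta)v$.*

**Proof.** Put $x=y^*/\theta$, $\hat x=\hat y/\theta$ and $e=\hat x-x$. The gradient of $\hat F$ is monotone, so
$$\sum_i\pi_i\big(\hat q_i(y^*)-\hat q_i(\hat y)\big)e_i\ge0 .$$
Use (3.2) for both problems, and $|\hat q_i(y^*)-q_i(y^*)|\le\eta q_i(y^*)$. This gives

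$$\sum_i\pi_i(\hat x_i^{a-1}-x_i^{a-1})e_i\le\eta\sum_i\pi_ix_i^{a-1}|e_i|\le\eta\|x\|^{a-1}\|e\|. \tag{3.3}$$

Assume $e\ne0$, let $\mu_i=\max(x_i,\hat x_i)$, and omit the indices with $\mu_i=0$. By the mean value theorem and Hölder's inequality, the left side of (3.3) is at least
$$(a-1)\sum_i\pi_i\mu_i^{a-2}e_i^2\ge(a-1)\frac{\|e\|^2}{\|\mu\|^{2-a}}.$$
Since $\|\mu\|\le\|x\|+\|e\|$, we obtain $(a-1)\|e\|\le\eta(\|x\|+\|e\|)$. As $\eta\le(a-1)/4$, it follows that $\|e\|\le\|x\|/3$.

Next, bound the convex sampled objective below by its linearization at $y^*$:
$$\hat v\ge\hat F(y^*)+\|x\|^a-\eta a\|x\|^{a-1}\|e\|\ge(1-\eta)\big(F(y^*)+\|x\|^a\big).\qquad∎$$

The sampled problem can be solved through the matrix $\hat V=R(\hat y)G$. Since $|\hat V_i|^2=\pi_i\hat q_i(\hat y)$, condition (3.2) reads

$$\hat y_i=\theta\Big(\frac{\theta|\hat V_i|^2}{a\pi_i}\Big)^{p-1}. \tag{3.4}$$

Therefore $(K+\operatorname{Diag}\hat y)\hat V=G$ says that $\hat V$ is the stationary point, and hence the minimizer, of the strongly convex function

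$$\langle V,KV\rangle-2\langle G,V\rangle+\sum_i\frac{a\pi_i}p\Big(\frac{\theta|V_i|^2}{a\pi_i}\Big)^p. \tag{3.5}$$

**Lemma 3.2.** *Suppose $F(0)\le1$ and the sample is regular. Then*
$$\|\hat y\|\le\frac43\theta,\qquad |\hat V_i|^2\le\frac{3\pi_i}\theta,\qquad \langle\hat V,K\hat V\rangle\le\frac{13}{12},\qquad \langle G,\hat V\rangle\ge\frac{11}{24}v .$$

**Proof.** From $v\le F(0)\le1$ we get $\|y^*\|\le\theta$. Lemma 3.1 then gives the first bound. Consequently $(\hat y_i/\theta)^a\le2/\pi_i\le6n$. By (3.4),
$$\frac{\theta|\hat V_i|^2}{a\pi_i}=(\hat y_i/\theta)^{a/p}\le2,$$
which gives the second bound. For the third,
$$\langle\hat V,K\hat V\rangle\le\langle\hat V,(K+\operatorname{Diag}\hat y)\hat V\rangle=\hat F(\hat y)\le\hat F(0)\le1+\eta.$$
Finally, by (3.2) and Lemma 3.1,
$$2\langle G,\hat V\rangle\ge2\langle G,\hat V\rangle-\langle\hat V,K\hat V\rangle=\hat F(\hat y)+a\|\hat y/\theta\|^a\ge\hat v\ge(1-\eta)v.\qquad∎$$

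### 3.2 The Method

The method keeps $B+sI+\operatorname{Diag}y$ positive definite while it lowers the shift $s$. It compensates for each decrease by a small increase of $y$.

One sampled problem is not enough for this purpose. Although $\hat y$ is close to $y^*$ in norm, it may be too small on a few coordinates, and these can keep $F(\hat y)$ large. The missing part, however, has at most a third of the norm of $y^*$. It can therefore be sought with a fresh sample and with $\theta$ divided by three.

Define
$$s_t=3\Big(1-\frac1{500p}\Big)^t,\qquad \lambda_t=\frac{s_t}{250}.$$
Let $P$ be the least index with $s_P\le\delta/2$. Then $1000\le P\le\lceil500p\ln(6/\delta)\rceil$. Set
$$\theta_j=\frac{\delta}{6P}\,3^{-j},\qquad J=\lceil\log_3(12n)\rceil,\qquad k=\Big\lceil\frac8{\eta^2}\ln\frac{2(n+4)PJ}\beta\Big\rceil .$$
For $t<P$ we have $\theta_0\le\delta/500\le\lambda_t$.

> **Direction Finding Method**
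>
> Let $y=0$. For $t=0,\dots,P-1$, do
>
> 1. Set $K_t=B+s_tI+\operatorname{Diag}y$, $\ \Sigma_t=\lambda_t(\lambda_tK_t^{-1})^{p-1}$, and $w_0=0$.
> 2. For $j=0,\dots,J-1$:
>
>    (a) Draw a fresh sample. Let $\hat y,\hat V$ belong to the sampled problem with data $(K_t+\operatorname{Diag}w_j,\ \Sigma_t,\ \theta_j)$.
>
>    (b) Compute an approximation $V$ of $\hat V$, and a vector $\tilde y$ with $\hat y\le\tilde y\le\hat y+\frac13\theta_j\mathbf 1$.
>
>    (c) If $j=0$, $\langle V,BV\rangle\le-1$, and $|V_i|^2\le4\pi_i/\theta_0$ for all $i$, return the *direction* $U=\frac12\sqrt{\theta_0}\,\Pi^{-1/2}V$.
>
>    (d) Set $w_{j+1}=w_j+\tilde y$.
> 3. Replace $y$ by $y+w_J$.
>
> If no direction has been returned, return the *certificate* $u_i=\pi_i(s_P+y_i)$.

The approximation in step 2(b) is required to pass the test in step 2(c) whenever $j=0$ and

$$\langle\hat V,B\hat V\rangle\le-2,\qquad |\hat V_i|^2\le3\pi_i/\theta_0\quad\text{for all } i. \tag{3.6}$$

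The invariant of the method is

$$K_t\succ0,\qquad \operatorname{tr}(\lambda_tK_t^{-1})^p\le1. \tag{3.7}$$

It implies $K_t\succeq\lambda_tI$. It holds at $t=0$, because $K_0\succeq I$ and $n\lambda_0^p\le1$.

**Lemma 3.3.** *Suppose that (3.7) holds at iteration $t<P$ and that all samples in this iteration are regular. Then either a direction is returned, or $\|w_J\|\le3\theta_0$ and (3.7) holds at $t+1$.*

**Proof.** Drop the index $t$. Put $M=\lambda K^{-1}$ and $F(w)=\langle\Sigma,(K+\operatorname{Diag}w)^{-1}\rangle$. Then $F(0)=\operatorname{tr}M^p\le1$. For $0\le j\le J$, let
$$v_j=\min_{x\ge0}\ F(w_j+x)+\|x/\theta_j\|^a ,$$
with minimizer $y_j^*$. Since $v_j\le F(w_j)\le1$, we have $\|y_j^*\|\le\theta_j$.

*Case 1: $v_0>2/5$.* By Hölder's inequality, $\operatorname{tr}\Sigma=\lambda\operatorname{tr}M^{p-1}\le\lambda n^{1/p}\le2\lambda$. So the first sample has $\|G\|_F^2\le2.2\lambda$. Lemma 3.2 gives $\langle G,\hat V\rangle>1/6$, and hence $\|\hat V\|_F^2\ge1/(80\lambda)$. Since $y\ge0$,
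$$\langle\hat V,B\hat V\rangle\le\langle\hat V,K\hat V\rangle-s\|\hat V\|_F^2\le\frac{13}{12}-\frac{250}{80}<-2 .$$
Together with the row bound in Lemma 3.2, this is (3.6). A direction is returned.

*Case 2: $v_0\le2/5$.* Assume that no direction is returned. By Lemma 3.2,
$$\|w_J\|\le\sum_j\Big(\frac43+\frac13\Big)\theta_j\le3\theta_0.$$

In round $j$, let $x=(y_j^*-\hat y)_+$. Then $w_{j+1}+x\ge w_j+y_j^*$. Lemma 3.1 gives $\|x/\theta_{j+1}\|\le\|y_j^*/\theta_j\|$. Since $F$ is nonincreasing,
$$v_{j+1}\le F(w_{j+1}+x)+\|x/\theta_{j+1}\|^a\le v_j .$$
The entries of $y_J^*$ are at most $3n\theta_J\le\lambda/4$. Thus $K+\operatorname{Diag}(w_J+y_J^*)\preceq\frac54(K+\operatorname{Diag}w_J)$, and

$$F(w_J)\le\tfrac54F(w_J+y_J^*)\le\tfrac54v_J\le\tfrac54v_0\le\tfrac12 . \tag{3.8}$$

Let $K'=K+\operatorname{Diag}w_J$ and $M'=\lambda K'^{-1}$. Write $M'=M^{1/2}TM^{1/2}$, where $0\preceq T\preceq I$. By (A.2) and (3.8),
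$$\operatorname{tr}M'^p\le\operatorname{tr}(M^pT^p)\le\operatorname{tr}(M^pT)=\operatorname{tr}(M^{p-1}M')=F(w_J)\le\tfrac12 .$$
Finally, $K_{t+1}=K'-\frac\lambda{2p}I\succeq(1-\frac1{2p})K'$. Since $(1-\frac1{2p})^p\ge\frac12$ and $\lambda_{t+1}\le\lambda$, the invariant holds at $t+1$. ∎

**Theorem 3.1.** *Let $\alpha=24P=O(\log(2n)\log(2/\delta))$. With probability at least $1-\beta$, the Direction Finding Method returns one of the following:*

- *a matrix $U\in\mathbb R^{n\times k}$ with $|U_i|\le1$ for all $i$ and $\langle S,UU^T\rangle\le-\delta/\alpha$;*
- *a vector $u$ with $S+\operatorname{Diag}u\succeq0$ and $\sum_iu_i\le\delta$.*

*It uses $\tilde O(\delta^{-1/2})$ products of $S$ with vectors and $\tilde O(n\delta^{-1/2})$ other operations.*

**Proof.** *Correctness.* Represent each sample as
$$G=\sqrt{\lambda_t/k}\,(\lambda_tK_t^{-1})^{(p-1)/2}\,\Xi,$$
where $\Xi$ is a fresh standard Gaussian $n\times k$ matrix. Apply (A.1) conditionally on the past and take a union bound. With probability at least $1-\beta$, all samples are regular and all have $\|\Xi\|_F^2\le2nk$. Assume this event. Outside it, the method is stopped if it exceeds its operation budget.

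A returned direction has rows of norm at most one, and $\langle S,UU^T\rangle=\frac14\theta_0\langle V,BV\rangle\le-\delta/\alpha$.

If no direction is returned, Lemma 3.3 gives $B+s_PI+\operatorname{Diag}y\succ0$ and $\|y\|\le3P\theta_0=\delta/2$. Multiplying on both sides by $\Pi^{1/2}$ gives $S+\operatorname{Diag}u\succ0$. Moreover, $\sum_iu_i\le s_P+\|y\|\le\delta$.

*Required precision.* The numbers $\pi_i,\lambda_t,\theta_j$ are bounded below by inverse polynomials in $2n/\delta$. By Lemma 3.2, $\|\hat V\|_F^2\le3/\theta_j$, and the quantity raised to the power $p-1$ in (3.4) is at most 2. On $[0,3]$, this power has Lipschitz constant at most $p3^p$, which is polynomial in $n$.

It therefore suffices to compute $\hat V$ to inverse polynomial accuracy. That preserves the margins between (3.6) and step 2(c). It also gives each $\hat y_i$ within $\theta_j/6$, and adding $\theta_j/6$ gives $\tilde y_i$.

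By strong convexity, the minimizer of (3.5) is $\lambda_t^{-1}$-Lipschitz in $G$. So $G$ also needs only inverse polynomial accuracy. It is obtained from $(p-1)/2$ linear systems with matrix $K_t$. Their errors are not amplified, since $\|\lambda_tK_t^{-1}\|_2\le1$.

*Cost.* Every matrix $K$ that occurs has the form $B+\operatorname{Diag}g$, with $0\le g_i\le3n+3$ and $K\succeq\lambda I$, where $\delta/500\le\lambda\le1$. Let $K^\circ=2I+\operatorname{Diag}g$. Then $K^\circ-4I\preceq K\preceq K^\circ$, so
$$\tfrac\lambda5K^\circ\preceq K\preceq K^\circ .$$
Apply the accelerated proximal gradient method (A.3) to (3.5), starting at zero, in the norm defined by $K^\circ$. It takes $\tilde O(\delta^{-1/2})$ iterations, each with $k$ products by $B$.

The proximal step separates by rows. Each row of its solution is a multiple of the corresponding input row, with a factor in $[0,1]$. This factor minimizes a convex polynomial of degree $2p$, and polylogarithmically many bisection steps give the accuracy required in (A.3).

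The linear systems are the same problem without the last term of (3.5). Since $P,J,k,p$ are polylogarithmic, the cost bounds follow. ∎

## 4 The Gradient Method

This section combines §2 and §3. The method has a batch length $L$, which is chosen in §§4.1 for sparse data and in §§4.2 for matrix-vector access. Recall that $\operatorname{tr}D=1/3$.

> **Gradient Method over the Correlation Matrices**
>
> Let $X=\mathbf 1\mathbf 1^T$. Run the levels $\delta=\frac12,\frac14,\dots$, ending with the first $\delta\le\varepsilon/3$. At each level, take $\alpha$ from Theorem 3.1, set $\tau=\delta/(4\alpha)$, and repeat:
>
> 1. Compute $S$ and $\pi$ at $X$. Set $Z=0$.
> 2. Do $L$ times: apply the Direction Finding Method to $(S_Z,\pi,\delta)$.
>
>    (a) If it returns a certificate, discard $Z$ and end the level.
>
>    (b) If it returns a direction $U$, replace $Z$ by $Z+\tau UU^T$.
> 3. Replace $X$ by $X\oplus Z$.

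**Lemma 4.1.** *Suppose that $L=1$ and $D$ is given by (2.2), or that $f$ is linear and $L=\lfloor1/(2\tau)\rfloor$. If every call returns an output as in Theorem 3.1, then level $\delta$ has at most $16\alpha^2/(L\delta)$ complete batches and $O(\alpha^2/\delta)$ calls. It ends with $f(X)-f^*\le\delta$.*

**Proof.** In both cases $L\tau\le1/2$, so $\operatorname{diag}Z\le\frac12\mathbf 1$ throughout. The last statement is Lemma 2.2(b). Initially $f(X)-f^*\le-\langle S,X^*\rangle\le\operatorname{tr}\Pi=1$. Hence each level starts with a gap of at most $2\delta$.

The rows of $U$ have norm at most one, so

$$\Psi(Z+\tau UU^T)\le\Psi(Z)-\frac{\tau\delta}\alpha+\frac{\tau^2}2 . \tag{4.1}$$

If $f$ is linear, Lemma 2.2(a) and (4.1) show that a complete batch decreases $f$ by at least $L(\tau\delta/\alpha-\tau^2/2)$.

If $L=1$, every entry of $X\oplus Z-X$ has magnitude at most $2\tau$. The quadratic remainder of $f$ is then at most
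$$4\tau^2\sum_l|A_l|_1^2\le2\tau^2\operatorname{tr}D\le\tau^2.$$

In both cases, a complete batch decreases $f$ by at least $L(\tau\delta/\alpha-2\tau^2)=L\delta^2/(8\alpha^2)$. This bounds the number of complete batches. The final, incomplete batch adds at most $L\le2\alpha/\delta$ calls. ∎

The total number of calls is thus $\tilde O(1/\varepsilon)$. Divide the failure probability equally among them. Summed over the levels, the calls use

$$\sum_\delta\tilde O(\delta^{-1}\cdot\delta^{-1/2})=\tilde O(\varepsilon^{-3/2}) \tag{4.2}$$

matrix-vector products.

### 4.1 The Method for the Least Squares Problem

**Theorem 4.1.** *Let $\varepsilon,\beta\in(0,1)$. For every instance of (1.1), one can compute in $\tilde O(N\varepsilon^{-3/2})$ operations a matrix $V$ with $n$ unit rows and $\tilde O(1/\varepsilon)$ columns such that, with probability at least $1-\beta$,*
$$f(VV^T)\le f^*+\varepsilon\Delta .$$

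**Proof.** Use (2.2) and $L=1$. By Lemma 4.1, the final error is at most $\varepsilon/3=\varepsilon\operatorname{tr}D$. This is $\varepsilon\Delta$ in the original scale.

Maintain only the entries of $X$ in the supports of $C$ and the $A_l$. Updating them and forming $S$ and $\pi$ costs $O(Nk)$ per call. A product with $S_Z$ costs $O(N)$. By (4.2), the total cost is as stated.

A step changes a factor $V$ of $X$ into $[\Omega V,\ \sqrt\tau\,U]$. Store the matrices $\Omega$ and $\sqrt\tau\,U$. The final factor is assembled in $\tilde O(n/\varepsilon)$ operations by accumulating the diagonal scalings in reverse order. ∎

**Corollary 4.1.** *The following hold with probability at least $1-\beta$.*

*(a) For a graph with $m$ edges and nonnegative weights, the Max-Cut semidefinite relaxation can be solved within a factor $1-\varepsilon$ in $\tilde O(m\varepsilon^{-3/2})$ operations.*

*(b) If $H$ has $m$ nonzero entries and $|\bar X_{ij}|\le1$, then $\min_{X\in\mathcal E}\|H\circ(X-\bar X)\|_F^2$ can be solved to error $\varepsilon\|H\|_F^2$ in $\tilde O((m+n)\varepsilon^{-3/2})$ operations.*

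**Proof.** (a) Remove isolated vertices. Let $C$ be one quarter of the weighted adjacency matrix. The relaxation maximizes $|C|_1-\langle C,X\rangle$. Taking $X=I$ shows that its value is at least $|C|_1=\Delta$.

(b) Use one residual for each nonzero entry of $H$. Then $\Delta\le4\|H\|_F^2$. ∎

**Remark.** The constraints $X_{ii}\le1$ are also covered. Any vectors $x_i$ with $|x_i|\le1$ can be written, in one more dimension, as $x_i=(x_i'+x_i'')/2$ with unit vectors $x_i',x_i''$. This substitution gives an instance of (1.1) of order $2n$ with the same $\Delta$.

### 4.2 The Method with Matrix-Vector Access

**Theorem 4.2.** *Let $\varepsilon,\beta\in(0,1)$. Suppose that the symmetric matrix $C$ is accessible only through products with vectors, and that a diagonal $D$ with $-D\preceq C\preceq D$ is known. With $\tilde O(\varepsilon^{-3/2})$ products and $\tilde O(n\varepsilon^{-3/2})$ other operations, one can compute a matrix $V$ with unit rows such that, with probability at least $1-\beta$,*
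$$\langle C,VV^T\rangle\le\min_{X\in\mathcal E}\langle C,X\rangle+\varepsilon\operatorname{tr}D .$$
*In particular, if $\|C\|_2\le1$, the choice $D=I$ gives error $\varepsilon n$.*

**Proof.** Use $L=\lfloor1/(2\tau)\rfloor\ge\alpha/\delta$, and keep the factor $V$ explicitly. By Lemma 4.1, each level has $O(\alpha)$ batches. For each batch, $\operatorname{diag}(CX)$ is computed from $CV$ and $V$, with $\tilde O(1/\varepsilon)$ products. The other products are counted in (4.2). The error bound follows from Lemma 4.1. ∎

## 5 The Lower Bound

This section proves that the exponent in Theorem 4.2 is optimal. Its notation is independent of §§2–4.

Let $W$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centered Gaussians. Their variances are $1/n$ off the diagonal and $2/n$ on it. Assume that $\varepsilon$ is small and $n\ge c_1\varepsilon^{-5}$, where $c_1$ is a sufficiently large absolute constant. All constants in $O(\cdot)$ are absolute.

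The proof compares two facts. The unit diagonal forces a good solution to spread over about $1/\varepsilon$ directions. On the other hand, $T$ products reveal only about $T\sqrt\varepsilon$ nearly optimal directions.

### 5.1 The Information in the Queries

The following Gaussian conditioning is standard; see [4, 27]. Consider a deterministic algorithm making $T<n$ adaptive queries. Without loss of generality, the queries $q_1,\dots,q_T$ are orthonormal. Let $P_t$ be the projector onto $\{q_1,\dots,q_t\}^\perp$, with $P_0=I$. Set
$$h_t=P_tWq_t,\qquad \omega_t=q_t^TWq_t,\qquad Q=[q_1,\dots,q_T],\qquad H=[h_1,\dots,h_T].$$
Then
$$P_{t-1}WP_{t-1}=P_tWP_t+h_tq_t^T+q_th_t^T+\omega_tq_tq_t^T.$$

Condition on the first $t-1$ answers. By orthogonal invariance and induction on $t$, the three objects $h_t$, $\omega_t$ and $P_tWP_t$ are independent. Their laws are $\mathcal N(0,P_t/n)$, $\mathcal N(0,2/n)$, and that of $P_tW'P_t$ for an independent copy $W'$ of $W$. The new answer reveals only the first two. Summing over $t$ gives

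$$W=HQ^T+QH^T+Q\operatorname{Diag}(\omega)Q^T+P_TWP_T. \tag{5.1}$$

Because $h_t\perp q_1,\dots,q_t$, the matrix $Q^TH$ is strictly lower triangular.

Let $\xi_t=\sqrt n\,h_t+(I-P_t)\xi_t'$, where the $\xi_t'$ are auxiliary independent standard Gaussian vectors. Conditionally on the past, $\xi_t$ is standard Gaussian. Hence $\Xi=[\xi_1,\dots,\xi_T]$ has independent standard Gaussian entries, and

$$\mathbb E\|H-\Xi/\sqrt n\|_F^2\le T^2/n. \tag{5.2}$$

### 5.2 Three Lemmas

The first lemma is a quantitative form of a result of Montanari and Sen [20]. It uses their construction of a feasible matrix from the top eigenvectors.

**Lemma 5.1.** *With probability at least $0.95$, $\max_{X\in\mathcal E}\langle W,X\rangle\ge(2-O(\varepsilon))n$.*

**Proof.** Let $m=\lceil1/\varepsilon\rceil$ and $\ell=\lceil m/\sqrt\varepsilon\rceil$. Apply §§5.1 to $\ell$ Lanczos queries, $q_{t+1}=h_t/|h_t|$. The matrix $Q^TWQ$ is tridiagonal, with diagonal entries $\omega_t$ and off-diagonal entries $|h_t|$. Here $n|h_t|^2$ is chi-squared with $n-t$ degrees of freedom.

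The expected squared Frobenius distance from $Q^TWQ$ to the adjacency matrix of a path is therefore $O(\ell/n+\ell^3/n^2)$. So this distance is at most $\varepsilon$ with probability at least $0.99$. The path has eigenvalues $2\cos(j\pi/(\ell+1))$. By interlacing, $W$ has $m$ eigenvalues that are at least $2-O(\varepsilon)$.

Let $V_0$ be $\sqrt{n/m}$ times an orthonormal basis of the top $m$ eigenvectors. Their span is uniformly distributed. Thus each squared row norm of $V_0$ has mean one and variance at most $2/m$. Let $V_1$ be obtained by normalizing the rows. Then $\mathbb E\|V_1-V_0\|_F^2\le2n/m$, so $\|V_1-V_0\|_F^2=O(\varepsilon n)$ with probability at least $0.99$.

By (A.4), with probability at least $0.99$ the matrix $M=(2+\varepsilon)I-W$ satisfies $0\preceq M\preceq6I$. On these events,
$$\langle M,V_1V_1^T\rangle\le2\langle M,V_0V_0^T\rangle+12\|V_1-V_0\|_F^2=O(\varepsilon n).\qquad∎$$

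**Lemma 5.2.** *Let $1\le T\le\varepsilon^{-3/2}$, and let $\gamma_1,\dots,\gamma_n$ be independent standard Gaussian vectors in $\mathbb R^T$. With probability at least $0.99$, every symmetric $T\times T$ matrix $R$ satisfies*
$$\frac1n\sum_i|\gamma_i^TR\gamma_i-1|\ge\frac1{10}\|R\|_F .$$

**Proof.** The polynomials of degree at most two on $\mathbb R^T$ form a space of dimension at most $3T^2$. By (A.5), each of them satisfies $\mathbb E|g|\ge\|g\|_{L^2}/9$ under the Gaussian measure. By (A.6),
$$\mathbb E\sup_{\|g\|_{L^2}=1}\Big|\frac1n\sum_i|g(\gamma_i)|-\mathbb E|g|\Big|\le4\sqrt{3T^2/n}.$$
So the supremum is at most $1/90$ with probability at least $0.99$. Apply this to $g(\gamma)=\gamma^TR\gamma-1$, whose variance is $2\|R\|_F^2$. ∎

The third lemma uses the positivity of the Poisson kernel of a contraction, a classical device [29].

**Lemma 5.3.** *Let $L$ be a strictly lower triangular $T\times T$ matrix with $\|L\|_2\le1$. For every matrix $Y$ with $T$ rows and every $\eta\in(0,1]$,*
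$$\|Y\|_F^4\le\sqrt T\,\eta^{-3/2}\,\|YY^T\|_F\,\big(\|Y-LY\|_F+\eta\|Y\|_F\big)^2 .$$

**Proof.** Let $B=I-(1-\eta)L$. Then $\|B^{-1}\|_2\le1/\eta$, and
$$B+B^T-BB^T=I-(1-\eta)^2LL^T\succeq\eta I .$$
Multiply by $B^{-1}$ on the left and $B^{-T}$ on the right, and take traces. Since $B$ is unit lower triangular, $\operatorname{tr}B^{-1}=T$. We obtain $\|B^{-1}\|_F^2\le T/\eta$. Therefore
$$\|B^{-T}Y\|_F^2=\langle B^{-1}B^{-T},YY^T\rangle\le\|B^{-1}\|_2\|B^{-1}\|_F\|YY^T\|_F\le\sqrt T\,\eta^{-3/2}\|YY^T\|_F .$$
Now apply the Cauchy–Schwarz inequality to $\|Y\|_F^2=\langle B^{-T}Y,BY\rangle$, and use $\|BY\|_F\le\|Y-LY\|_F+\eta\|Y\|_F$. ∎

### 5.3 The Number of Products

**Theorem 5.1.** *There are absolute constants $c_0,c_1,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $n\ge c_1\varepsilon^{-5}$. Consider a randomized algorithm that accesses a symmetric $n\times n$ matrix $C$ only through at most $T$ adaptive matrix-vector products, and then outputs a matrix $X\in\mathcal E$ of any rank. Suppose that, whenever $\|C\|_2\le1$,*
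$$\langle C,X\rangle\le\min_{X'\in\mathcal E}\langle C,X'\rangle+\varepsilon n$$
*with probability at least $2/3$. Then $T\ge c_0\varepsilon^{-3/2}$.*

**Proof.** We may assume $1\le T\le\varepsilon^{-3/2}$. An algorithm with no queries is covered by adding one, if $\varepsilon_0$ is small enough.

Run the algorithm on $C=-W/3$. By (A.4), $\|C\|_2\le1$ with probability at least $0.99$. Fix the internal randomness so that the algorithm succeeds with probability at least $0.6$ over $W$. Write its output as $X=nVV^T$. Then $\|V\|_F=1$ and $|V_i|=n^{-1/2}$.

Each of the following four inequalities holds with probability at least $0.99$:

$$\|H-\Xi/\sqrt n\|_F\le\varepsilon,\qquad \|\Xi\|_2\le(1+\varepsilon)\sqrt n,\qquad \max_t|\omega_t|\le\varepsilon,\qquad \langle P_TWP_T,VV^T\rangle\le\varepsilon . \tag{5.3}$$

The first follows from (5.2), the second from (A.4), and the third from $\mathbb E|\omega|^2=2T/n$. For the fourth, condition on all the answers. Then $V$ is fixed, and the inner product is a centered Gaussian of variance at most $2/n$.

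Consequently, there is an outcome in which the algorithm succeeds, (5.3) holds, and the conclusions of Lemmas 5.1 and 5.2 hold, with the $\gamma_i$ being the rows of $\Xi$. Fix this outcome. Put
$$\bar H=\frac H{1+2\varepsilon},\qquad Y=Q^TV,\qquad L=Q^T\bar H .$$
Then $\|\bar H\|_2\le1$ and $\|Y\|_F\le1$. The matrix $L$ is strictly lower triangular with $\|L\|_2\le1$.

*Near optimality.* By success and Lemma 5.1, $\langle W,VV^T\rangle\ge2-O(\varepsilon)$. By (5.1) and (5.3), this gives $\langle V,\bar HY\rangle\ge1-O(\varepsilon)$. Both $V$ and $\bar HY$ have Frobenius norm at most one. Hence

$$\|Y\|_F\ge\tfrac12,\qquad \|V-\bar HY\|_F=O(\sqrt\varepsilon),\qquad \|Y-LY\|_F=O(\sqrt\varepsilon). \tag{5.4}$$

The last estimate follows from the middle one on multiplying by $Q^T$.

*The unit diagonal.* By (5.3) and (5.4), $\|V-\Xi Y/\sqrt n\|_F=O(\sqrt\varepsilon)$. Let $r_i=(\gamma_i^TYY^T\gamma_i)^{1/2}$. Comparing row norms gives $\frac1n\sum_i(r_i-1)^2=O(\varepsilon)$. Since $|r^2-1|\le(r-1)^2+2|r-1|$, Lemma 5.2 yields

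$$\|YY^T\|_F\le\frac{10}n\sum_i|r_i^2-1|=O(\sqrt\varepsilon). \tag{5.5}$$

Insert (5.4) and (5.5) into Lemma 5.3, with $\eta=\sqrt\varepsilon$:
$$\frac1{16}\le\sqrt T\,\varepsilon^{-3/4}\cdot O(\sqrt\varepsilon)\cdot O(\varepsilon)=O\big(\sqrt T\,\varepsilon^{3/4}\big).$$
Thus $T\ge c_0\varepsilon^{-3/2}$. ∎

By Theorems 4.2 and 5.1, the matrix-vector complexity of this problem is $\varepsilon^{-3/2}$ up to a factor polynomial in $\log n$, for all $\varepsilon\le\varepsilon_0$ and $n\ge c_1\varepsilon^{-5}$.

## A Standard Inequalities

**(A.1) Gaussian trace estimation [25].** Let $G$ have $k$ independent $\mathcal N(0,\Sigma/k)$ columns. For a fixed $M\succeq0$ and $\eta\in(0,1/2]$,
$$\Pr\big\{|\langle GG^T-\Sigma,M\rangle|>\eta\langle\Sigma,M\rangle\big\}\le2e^{-k\eta^2/8}.$$

**(A.2) The Lieb–Thirring inequality [2].** For $M,T\succeq0$ and $p\ge1$,
$$\operatorname{tr}(M^{1/2}TM^{1/2})^p\le\operatorname{tr}(M^pT^p).$$

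**(A.3) Accelerated proximal gradient method [26, Proposition 4].** Let $g$ be smooth and strongly convex, with condition number $\kappa$ in a Euclidean norm, and let $h$ be closed and convex. From an initial objective error $e_0$, the method minimizes $g+h$ to error $\zeta$ in $O(\sqrt\kappa\log(2+e_0/\zeta))$ iterations. This remains true if each proximal subproblem is solved only to objective error $\zeta/\operatorname{poly}(\kappa)$, for a suitable fixed polynomial.

**(A.4) Norms of Gaussian matrices [9].** For $W$ as in §5, a standard Gaussian $n\times T$ matrix $\Xi$, and $x>0$,
$$\Pr\{\|W\|_2>2+x\}\le2e^{-nx^2/4},\qquad \Pr\{\|\Xi\|_2>\sqrt n+\sqrt T+x\}\le e^{-x^2/2}.$$

**(A.5) Hypercontractivity [13].** A polynomial $g$ of degree at most two in Gaussian variables satisfies $\|g\|_{L^4}\le3\|g\|_{L^2}$. By Hölder's inequality, it follows that $\|g\|_{L^1}\ge\|g\|_{L^2}/9$.

**(A.6) Symmetrization and contraction [16].** Let $\mathcal F$ be the unit ball of an $m$-dimensional subspace of $L^2$, and let $\gamma_1,\dots,\gamma_n$ be independent samples from the underlying measure. With independent random signs $\sigma_i$,
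$$\mathbb E\sup_{g\in\mathcal F}\Big|\frac1n\sum_i|g(\gamma_i)|-\mathbb E|g|\Big|\le4\,\mathbb E\sup_{g\in\mathcal F}\Big|\frac1n\sum_i\sigma_ig(\gamma_i)\Big|\le4\sqrt{m/n}.$$
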